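# A Sharp Stiffness Ratio for Self-Intersecting and Knotted Modes on Eigenmanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak Eigenmanifolds are families of brake oscillations that grow out of an equilibrium of a conservative mechanical system. Wotte et al. showed that their configuration paths cannot self-intersect near the equilibrium, or when there are two degrees of freedom. We determine how far stiffness bounds extend this property. For constant inertia and a uniformly convex potential, let $\kappa$ be the ratio between global upper and lower bounds on the stiffness. If $\kappa<9$, no oscillation in such a family self-intersects, in any dimension and at any energy. For every $\kappa>9$ and every dimension $n\ge3$, this fails for an analytic potential with a non-resonant equilibrium. For $n=3$, one family can then contain every knot type, and it does so for all Whitney-close potentials. The positive result rests on a sharp lower bound: with constant inertia and stiffness at most $\beta^2$, a self-intersecting brake oscillation has period at least $6\pi/\beta$. A version of this bound holds for curved inertia tensors on small convex regions.

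## 1 Introduction

A robot that follows one of its own free oscillations needs actuation only to offset losses. Oscillations between two rest configurations suit repetitive tasks particularly well, and they are usually found by continuing a linear normal mode to larger amplitudes [1,2]. It then matters whether the path in configuration space is an embedded arc. If it is, the configuration determines the position along the path, and the path has a tubular neighborhood in which a controller can work.

Wotte, Sachtler, Albu-Schäffer, Stramigioli and Della Santina [1] prove that a non-resonant Lyapunov subcenter manifold (LSM) consists of such oscillations. They show that the paths are embedded near the equilibrium, and along the entire family if there are $n=2$ degrees of freedom. Families in which the paths may cross themselves are called *weak* Eigenmanifolds. The authors expect crossings to be most common for $n=3$. For $n\ge3$, they give neither an example nor a condition that excludes crossings at large amplitude.

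We supply both, and the two meet at one constant. Consider a constant inertia matrix $M$ and a potential on $\mathbb R^n$ with

$$\alpha^2M\le \operatorname{Hess}V\le\beta^2M,\qquad 0<\alpha\le\beta. \tag{1}$$

We call $\kappa=\beta^2/\alpha^2$ the *stiffness ratio*. The contributions are:

1. Theorem 1, the sharp bound $T\ge6\pi/\beta$ on the period of a self-intersecting brake oscillation. It needs only the upper bound in (1). With a curvature correction, it applies to variable inertia on small convex regions.
2. Theorem 2, by which $\kappa<9$ makes every weak Eigenmanifold an Eigenmanifold, for every $n$.
3. Theorem 3, which gives, for $n=3$ and every $\kappa>9$, an open set of potentials whose slowest mode continues through every knot type. Corollary 4 derives counterexamples for all $n\ge3$, and local ones for every analytic inertia tensor with $n=3$.

Sec. 2 fixes the setting. Sec. 3 proves the period bound, and Sec. 4 states the results on Eigenmanifolds. Sec. 5 contains examples and Sec. 6 concludes. The longer proofs are in Appendix A.

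### 1.1 Related literature

Besides [1], the closest work is by Rademacher [3]. On a compact configuration manifold with $n\ge3$, and for a fixed energy, he shows that the prime periodic orbits of a generic potential do not self-intersect. Theorem 2 instead gives a checkable condition that covers all energies on an Eigenmanifold. Theorem 3 shows that, for $n=3$, perturbation cannot always remove the crossings at all energies at once.

Yorke's inequality [4] gives $T\ge2\pi/\beta$ for every periodic orbit under (1). Theorem 1 shows that a self-intersection of a brake oscillation costs exactly a factor of three. The Fourier splitting used for Theorem 2 is due to Lazer [5].

Our construction uses averaging at a resonance, as in Moser [6] and Weinstein [7]. That nonlinear modes pick up higher harmonics at internal resonances is familiar from vibration theory [8]. The topological input is the theorem of Koseleff and Pecker [9] on Chebyshev diagrams. Ghrist [10] found three-dimensional flows whose periodic orbits realize all knots. Here the knots lie in configuration space and belong to one smooth family attached to a stable equilibrium.

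## 2 Preliminaries and problem statement

### 2.1 Conservative mechanical systems

The inertia tensor $M$ is a Riemannian metric on an $n$-dimensional manifold $\mathcal Q$, and the potential $V$ is smooth. Motions solve $\nabla_t\dot q=-\operatorname{grad}V$ and conserve $E=\frac12|\dot q|^2+V(q)$. When $M$ is constant, we choose coordinates with $M=I$.

A *mode* is a solution with $\dot q(0)=\dot q(\tau)=0$ and $\dot q\ne0$ on $(0,\tau)$. By time reversal, it is even about $0$ and about $\tau$, and its minimal period is $T=2\tau$. Its *brake points* $q(0)$ and $q(\tau)$ are distinct. A mode is *simple* if it is injective on $[0,\tau]$, and *self-intersecting* otherwise.

### 2.2 Eigenmanifolds

Let $\bar q$ be a nondegenerate minimum of $V$. It is *non-resonant* if no ratio $\omega_i/\omega_j$, $i\neq j$, of its linear frequencies is an integer. For analytic systems, each linear mode is then tangent to a unique local LSM, and this surface consists of modes [1].

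By a *weak Eigenmanifold* we mean a connected, invariant, smooth surface $\mathcal M\subset T^*\mathcal Q$ made up of $(\bar q,0)$ and of modes. It may extend far from the equilibrium, and the energy need not be monotone along the family. It is an *Eigenmanifold* if all its modes are simple.

### 2.3 Knot type of a mode

In the parameter $\cos(\pi t/\tau)\in[-1,1]$, a mode is a regular curve up to its ends. It meets the level set $\{V=E\}$ only at these ends, and transversally.

Let $n=3$ and let $\{V\le E\}$ be a ball, as it is under (1). Joining the brake points of a simple mode by an arc in the boundary sphere defines its *knot type*. Simplicity and knot type are preserved by $C^1$-small changes of the curve and the ball.

### 2.4 Problem statement

1. How short can the period of a self-intersecting mode be?
2. For which stiffness ratios is every weak Eigenmanifold an Eigenmanifold?
3. How complicated can the modes become for larger ratios?

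## 3 Self-intersecting modes in conservative mechanical systems

Call an open set $\Omega\subset\mathcal Q$ *convex* if any two of its points are joined by a unique minimizing geodesic, this geodesic lies in $\Omega$, and the distance is smooth off the diagonal of $\Omega\times\Omega$.

**Theorem 1 (Period bound).** *Let $\Omega$ be convex, with sectional curvature at most $K\ge0$. If $K>0$, assume $\operatorname{diam}\Omega\le\pi/(2\sqrt K)$. Let $\operatorname{Hess}V\le\beta^2M$ on $\Omega$, with $\beta>0$. Then every self-intersecting mode in $\Omega$ whose kinetic energy is at most $e$ has period*

$$T\ge \frac{6\pi}{\omega},\qquad \omega^2=\beta^2+3Ke .$$

*In particular, $T\ge6\pi/\beta$ for constant inertia.*

Equality is attained in Sec. 5.1. The proof shows that the loop of the path takes time at least $2\pi/\omega$, and that its two tails together take at least $\pi/\omega$.

*Proof.* **Step 1: two differential inequalities.** Let $u,v$ be time shifts or time reversals of the mode, and put $\rho(t)=\operatorname{dist}(u(t),v(t))$. Where $\rho>0$, let $c$ be the unit-speed geodesic from $u$ to $v$. Let $J$ be the normal part of the Jacobi field along $c$ with end values $\dot u,\dot v$. The second variation formula and the equation of motion give

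$$\ddot\rho=\int_0^\rho\big(|\nabla J|^2-\langle R(J,c')c',J\rangle\big)-\int_0^\rho \operatorname{Hess}V(c',c').$$

For $K=0$, the first integral is nonnegative. For $K>0$, put $x=\sqrt K\rho\le\pi/2$ and let $f=|J|$ have end values $f_0,f_1$. The first integral is at least $\int(f'^2-Kf^2)$. Minimizing over functions with these end values bounds it below by

$$\sqrt K\,\frac{(f_0^2+f_1^2)\cos x-2f_0f_1}{\sin x}\ \ge\ -4e\sqrt K\tan\frac x2\ \ge\ -\frac8\pi Ke\rho. \tag{2}$$

Hence

$$\ddot\rho\ge-\omega^2\rho. \tag{3}$$

Next, fix a brake point $y$ and put $r(t)=\operatorname{dist}(y,v(t))$. Now $f_0=0$, so the left side of (2) is nonnegative. Thus $\ddot r\ge-dV(c')$, evaluated at $v$. Taylor's formula along $c$ gives

$$E=V(y)\le V(v)-r\,dV(c')+\tfrac12\beta^2r^2 .$$

Since $E-V(v)=\frac12|\dot v|^2\ge\frac12\dot r^2$, we obtain $2r\ddot r\ge\dot r^2-\omega^2r^2$. Where $r>0$, this says

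$$\frac{d^2}{dt^2}\sqrt r\ge-\frac{\omega^2}{4}\sqrt r. \tag{4}$$

We use Sturm comparison in the following form. If $\ddot g\ge-\mu^2g$ and $\ddot h=-\mu^2h$, then $\dot gh-g\dot h$ is nondecreasing while $g,h>0$. If it starts nonnegative, then $g/h$ is nondecreasing, so $g$ cannot vanish before $h$ does.

Measure time in units of $1/\omega$, and suppose that $q(t_1)=q(t_2)$ with $0\le t_1<t_2\le\tau$.

**Step 2: the loop.** Put $m=(t_1+t_2)/2$ and $\rho(t)=\operatorname{dist}(q(m-t),q(m+t))$. Then $\rho(0)=0$ and $\dot\rho(0^+)=2|\dot q(m)|>0$. By (3) and comparison with $\sin t$, we have $\rho>0$ on $(0,\pi)$. Thus $t_2-t_1\ge2\pi$.

**Step 3: the tails.** The solutions $q(t)$ and $q(\tau-t)$ start from rest at different points. Name them $u,v$ so that $u(a)=v(b)$, where $a\le b$ are the numbers $t_1$ and $\tau-t_2$. Suppose that $a+b<\pi$, and put $\delta=b-a<\pi$.

Apply (4) with $y=u(0)$. Here $r(0)>0$ and $\dot r(0)=0$, so comparison of $\sqrt r$ with $\cos(t/2)$ gives

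$$r(\delta)>0,\qquad \dot r(\delta)\ge-r(\delta)\tan(\delta/2).$$

Now let $\rho(t)=\operatorname{dist}(u(t),v(t+\delta))$. Because $\dot u(0)=0$, we have $\rho(0)=r(\delta)$ and $\dot\rho(0)=\dot r(\delta)$. By (3) and comparison with $\cos(t+\delta/2)$, the function $\rho$ is positive as long as $t+\delta/2<\pi/2$. This includes $t=a$, which contradicts $u(a)=v(b)$.

Therefore $\tau=(t_2-t_1)+(a+b)\ge3\pi$. ∎

## 4 Properties of Eigenmanifolds induced by stiffness bounds

### 4.1 Stiffness ratio below nine

**Theorem 2 (Simple modes).** *Let $M$ be constant and let (1) hold on $\mathbb R^n$ with $\beta<3\alpha$. Then every mode of every weak Eigenmanifold $\mathcal M$ is simple and has period at most $2\pi/\alpha$. If $n=3$ and $\mathcal M$ is orientable, all its modes are unknotted.*

*Proof.* See Appendix A.1. ∎

The theorem needs no non-resonance condition, analyticity or spatial symmetry. It permits folds in the energy and $1{:}2$ internal resonances. Its hypothesis can be checked before any mode is computed.

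### 4.2 Stiffness ratio above nine

In the Whitney $C^2$ topology, a basic neighborhood of $V$ consists of all smooth $\tilde V$ with $|D^j(\tilde V-V)(q)|<\eta(q)$ for $j\le2$, where $\eta$ is positive and continuous. Every such neighborhood contains analytic functions [11].

**Theorem 3 (All knots in one family).** *Let $n=3$, $M=I$ and $\kappa>9$. There is a nonempty set $\mathcal V$ of smooth potentials, open in the Whitney $C^2$ topology, such that every $V\in\mathcal V$ has these properties:*

1. *Stiffness: $I<\operatorname{Hess}V<\kappa I$ everywhere, and the equilibrium is non-resonant.*
2. *Knots: the slowest linear mode continues to a smooth one-parameter family of modes that contains a simple mode of every (tame) knot type.*
3. *Crossings: this family contains infinitely many self-intersecting modes.*
4. *Manifold: if $V$ is analytic, the family and the equilibrium form a weak Eigenmanifold that extends the local LSM and is a properly embedded plane.*

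*Proof.* See Appendix A.2. ∎

At each scale, the potential is close to a harmonic oscillator. The mode passes its amplitude from one coordinate to another, and the frequency of the idle coordinate is then retuned. The first exchange takes place at the resonance $1{:}2{:}3$ and leaves only the harmonics $2$ and $3$ active. After that, arbitrarily high harmonics can be reached without a larger frequency ratio.

**Corollary 4 (Other systems).** *Let $\kappa>9$.*

1. *For every $n\ge3$, some analytic system with constant inertia, stiffness ratio at most $\kappa$ and a non-resonant equilibrium has a weak Eigenmanifold that is not an Eigenmanifold.*
2. *Let $M$ be any analytic inertia tensor with $n=3$. Fix $\bar q\in\mathcal Q$ and finitely many knot types. On a neighborhood of $\bar q$ there is an analytic potential with $M<\operatorname{Hess}V<\kappa M$ and a non-resonant minimum at $\bar q$, for which one weak Eigenmanifold contains all these knot types.*

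*Proof.* See Appendix A.3. ∎

## 5 Examples

### 5.1 Resonant oscillator

For $V=\frac12(q_1^2+4q_2^2+9q_3^2)$, the mode $(0,\cos2t,\cos3t)$ visits the same configuration at $t=\pi/6$ and $t=5\pi/6$. Its period is $2\pi=6\pi/\beta$. Steps 2 and 3 of Theorem 1 both hold with equality.

This system also shows that Theorem 2 needs the strict inequality. Choose a smooth amplitude curve $A(s)$ along which the energy has positive derivative. Let it begin on the first axis, enter the open positive octant, and reach $(0,1,1)$. The modes $(A_j(s)\cos jt)_{j=1,2,3}$ form a weak Eigenmanifold with a self-intersecting mode, and $\kappa=9$. Unlike in Theorem 3, the equilibrium here is resonant.

### 5.2 Chain of elastic pendulums

Consider $n$ coaxial pendulums with unit inertia and

$$V=\sum_i\Big(\tfrac k2q_i^2+g(1-\cos q_i)\Big)+\tfrac c2\sum_i(q_{i+1}-q_i)^2,\qquad k>g\ge0,\quad c\ge0 .$$

Then (1) holds with $\alpha^2=k-g$ and $\beta^2=k+4c+g$. If $2c+5g<4k$, every weak Eigenmanifold consists of simple modes, whatever the length of the chain and the amplitude.

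## 6 Conclusion

For constant inertia, the embedding property of [1] extends to all dimensions and energies when the stiffness ratio is below nine. No larger constant works for any $n\ge3$. For $n=3$, every larger ratio allows all knot types on one weak Eigenmanifold.

The potentials of Theorem 3 are not given in closed form, and they are not required to be even. We have not determined the threshold under the symmetry $V(q)=V(-q)$, or decided the value $\kappa=9$ for non-resonant equilibria. A version of Theorem 2 for variable inertia also remains open.

## References

[1] Y. P. Wotte, A. Sachtler, A. Albu-Schäffer, S. Stramigioli, C. Della Santina. Symmetric Lyapunov subcenter manifolds for periodic regulation of mechanical systems. arXiv:2505.13064, 2025.

[2] A. Albu-Schäffer, C. Della Santina. A review on nonlinear modes in conservative mechanical systems. *Annu. Rev. Control* 50, 2020.

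[3] H.-B. Rademacher. Periodic orbits of reversible Lagrangian systems without self-intersections and Mañé genericity. arXiv:2602.17833, 2026.

[4] J. A. Yorke. Periods of periodic solutions and the Lipschitz constant. *Proc. Amer. Math. Soc.* 22, 1969.

[5] A. C. Lazer. Application of a lemma on bilinear forms to a problem in nonlinear oscillations. *Proc. Amer. Math. Soc.* 33, 1972.

[6] J. Moser. Regularization of Kepler's problem and the averaging method on a manifold. *Comm. Pure Appl. Math.* 23, 1970.

[7] A. Weinstein. Normal modes for nonlinear Hamiltonian systems. *Invent. Math.* 20, 1973.

[8] G. Kerschen, M. Peeters, J.-C. Golinval, A. F. Vakakis. Nonlinear normal modes, Part I. *Mech. Syst. Signal Process.* 23, 2009.

[9] P.-V. Koseleff, D. Pecker. Chebyshev knots. *J. Knot Theory Ramifications* 20, 2011.

[10] R. Ghrist. Branched two-manifolds supporting all links. *Topology* 36, 1997.

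[11] H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* 36, 1934.

## Appendix A: Proofs

### A.1 Stiffness ratio below nine

**Lemma 5 (Period gap).** *Under (1), no solution has minimal period in $(2\pi/\alpha,\,6\pi/\beta)$.*

*Proof.* Let $q$ have a period $T$ in this interval, and put $w(t)=q(t+T/2)-q(t)$. Then $\ddot w=-S(t)w$, where $S$ is an average of Hessians along a segment. So $S$ is symmetric and $\alpha^2I\le S\le\beta^2I$.

Only odd harmonics occur in $w$. Write $w=w_1+w_+$, where $w_1$ is the first harmonic. The symmetric form $B(u,v)=\int_0^T(\dot u\cdot\dot v-Su\cdot v)$ satisfies $B(w,\cdot)=0$. With $\nu=2\pi/T$,

$$0=B(w,w_+-w_1)=B(w_+,w_+)-B(w_1,w_1)\ge(9\nu^2-\beta^2)\|w_+\|^2+(\alpha^2-\nu^2)\|w_1\|^2 .$$

Both coefficients are positive. Hence $w=0$, and $T$ is not minimal. ∎

*Proof of Theorem 2.* Take a mode in $\mathcal M$, a short transversal arc in $\mathcal M$, and the local return map $F$. The increasing map $F^2$ is the identity near the mode. Otherwise, the forward or backward iterates of a nearby point would form an infinite monotone sequence in the arc, which is impossible for a periodic orbit.

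So $F$ is either the identity or an orientation-reversing involution. In the second case, call the mode *twisted*. Twisted modes are isolated. Put $P=2T$ on them and $P=T$ on all other modes. Then $P$ is continuous on the connected set $\mathcal M\setminus\{(\bar q,0)\}$. By Lemma 5 and continuity, $P$ avoids the open interval $(2\pi/\alpha,6\pi/\beta)$, which is nonempty.

The tangent plane of $\mathcal M$ at the equilibrium is invariant under the linearized flow. That flow rotates it at a linear frequency $\omega_j\ge\alpha$. The small orbits in $\mathcal M$ are level circles of the energy, so $P\to2\pi/\omega_j\le 2\pi/\alpha$ at the equilibrium. Consequently

$$T\le P\le2\pi/\alpha<6\pi/\beta$$

throughout $\mathcal M$, and all modes are simple by Theorem 1.

If $\mathcal M$ is orientable, no mode is twisted, so the knot type is locally constant. After rescaling, small modes converge to a straight segment. Hence all modes are unknotted. ∎

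### A.2 Stiffness ratio above nine

We first construct a path of homogeneous potentials together with a curve of modes. We then turn the path parameter into the length scale of a single potential, and finally prescribe the crossings.

#### A.2.1 Preliminary: regular arcs and passages

Let $G(y,\lambda)$, $\lambda\in[0,1]$, be a $C^1$ system of $m$ equations in $m$ unknowns $y$. A zero is *regular* if $DG$ is onto, and *nondegenerate* if $D_yG$ is invertible. A *regular arc* is a compact embedded arc of regular zeros that joins nondegenerate zeros at $\lambda=0$ and $\lambda=1$, and otherwise lies in $0<\lambda<1$. Folds in $\lambda$ are allowed.

By the implicit function theorem, a regular arc persists, locally uniquely, under $C^1$-small changes of $G$. We may reverse $\lambda$. We may also reparametrize it so that $G$ is independent of $\lambda$ near both ends. Regular arcs with matching end data can therefore be concatenated.

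Let $\mathcal H$ be the space of functions on $\mathbb R^3$ that are smooth off the origin and satisfy $U(rq)=r^2U(q)$ for $r\ge0$. The *brake map* of a potential is $b(x,\tau)=\dot q(\tau)$, where $q(0)=x$ and $\dot q(0)=0$. For $U\in\mathcal H$ it is homogeneous in $x$, so we restrict $x$ to a sphere or ellipsoid about the origin.

A *passage* is a smooth family $U_\lambda\in\mathcal H$ together with a regular arc of its brake map that consists of modes. Being a mode is an open condition on zeros of the brake map, since $\ddot q\ne0$ at brake points.

The lack of smoothness at the origin is harmless. Suppose that continuous forces vanishing at $q=0$ have derivatives in $(q,\lambda)$ that are uniformly bounded on bounded subsets of $\{q\neq0\}$, and that they converge in $C^1$ on compact subsets of $\{q\ne0\}$. A nonzero solution meets the origin only at isolated times. So the coefficients of the variational equations converge boundedly and almost everywhere. By dominated convergence and Gronwall's inequality, nonzero solutions are $C^1$ in their data and in $\lambda$, and they converge in $C^1$.

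#### A.2.2 Averaging at a resonance

For a triple $k$ of positive integers and $W\in\mathcal H$, put

$$U^k=\tfrac12\sum_i k_i^2q_i^2,\qquad \gamma_A(t)=(A_i\cos k_it)_i,\qquad \overline W(A)=\int_0^\pi W(\gamma_A(t))\,dt .$$

Critical points of $\overline W$ always refer to its restriction to the ellipsoid $\Sigma_k=\{\sum k_i^2A_i^2=1\}$.

**Lemma 6 (Averaging).** *Suppose that $\overline{W_\lambda}$ has a regular arc of critical points $A$, and that each $\gamma_A$ is a mode with $\tau=\pi$. For small $\varepsilon>0$, the family $U^k+\varepsilon W_\lambda$ has a passage whose modes are close to the $\gamma_A$ and have $\tau=\pi+O(\varepsilon)$. Its end modes are determined by $\varepsilon$ and the end data. The same holds in two dimensions.*

*Proof.* Variation of constants gives

$$b_i(A,\tau)=-k_iA_i\sin k_i\tau-\varepsilon\int_0^\tau\cos\big(k_i(\tau-t)\big)\,\partial_iW_\lambda(q(t))\,dt .$$

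Put $\tau=\pi+\varepsilon\nu$. As $\varepsilon\to0$,

$$(-1)^{k_i+1}\varepsilon^{-1}b_i\ \longrightarrow\ \nu k_i^2A_i+\partial_i\overline{W_\lambda}(A),$$

locally in $C^1$ with respect to $(A,\nu,\lambda)$. The limit is the Lagrange multiplier system on $\Sigma_k$, and its regular arc persists. ∎

#### A.2.3 Steering the amplitudes

Call a pair of positive integers $c<d$ *admissible* if they are coprime, have opposite parity, and satisfy $d\le2c$. Call $A\in\Sigma_k$ *good* if all its entries are nonnegative and $A_i,A_j>0$ for some admissible pair $\{k_i,k_j\}$. By coprimality, $\gamma_A$ is then a mode with $\tau=\pi$. It avoids the origin, because the opposite parities prevent a common zero of $\cos k_it$ and $\cos k_jt$.

**Lemma 7 (Arbitrary jets).** *At a good point, every finite jet of a function on $\Sigma_k$ is the jet of some $\overline W$ with $W\in\mathcal H$.*

*Proof.* Let the admissible pair be $\{k_1,k_2\}$. By homogeneity, we may work in the plane $A_1=1$, at a point $(1,a_2,a_3)$ with $a_2>0$. For $w\in C_c^\infty(\mathbb R^2)$ and $h>0$, define

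$$W(q)=q_1^2\,w\Big(\frac{q_2/q_1-a_2}{h},\frac{q_3/q_1-a_3}{h}\Big)\quad\text{for }q_1>0,$$

and $W=0$ elsewhere. With $c_i(t)=\cos k_it/\cos k_1t$,

$$\overline W(1,a+h\xi)=\int_{\cos k_1t>0}\cos^2(k_1t)\;w\Big(\big(a_i(c_i-1)/h+\xi_ic_i\big)_{i=2,3}\Big)\,dt .$$

For bounded $\xi$, the integrand vanishes unless

$$\cos k_2t-\cos k_1t=-2\sin\tfrac{(k_1+k_2)t}2\,\sin\tfrac{(k_2-k_1)t}2$$

is $O(h)$. The integers $k_1+k_2$ and $k_2-k_1$ are coprime. So on $[0,\pi]$ this function has a double zero at $0$, and all its other zeros are simple. At each zero, $\cos k_1t\ne0$.

The simple zeros contribute $O(h)$ to the integral and to each of its $\xi$-derivatives. Near $0$, substitute $t=\sqrt h\,s$. Then, with all derivatives,

$$h^{-1/2}\,\overline W(1,a+h\xi)\ \longrightarrow\ \int_0^\infty w(\xi+s^2g)\,ds,\qquad g_i=\tfrac12a_i(k_1^2-k_i^2).$$

Here $g\ne0$. Take for $w$ larger and larger cutoffs of $\exp(\eta\cdot\xi)$, where $\eta\cdot g<0$. The right side tends to a positive multiple of $\exp(\eta\cdot\xi)$.

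The jets of these exponentials span the jet space, since a functional annihilating them is a polynomial in $\eta$ that vanishes on a half-plane. Hence finitely many $w$ give limits whose jets form a basis. For small $h$, the jets of the corresponding $\overline W$ form a basis too. ∎

**Lemma 8 (Steering).** *Let $A^0,A^1$ be good, nondegenerate critical points of $\overline{W_0},\overline{W_1}$. Suppose that both are saddles or both are extrema. Then some family $W_\lambda$ joins them by a regular arc of good critical points.*

*Proof.* Suppose first that the indices agree. The segment from $A^0$ to $A^1$ projects radially to a path $A^\lambda$ of good points. Join the two Hessians by nondegenerate quadratic forms along this path. We require $\overline{W_\lambda}$ to have zero differential and the chosen Hessian at $A^\lambda$.

By Lemma 7, these affine conditions have smooth solutions locally in $\lambda$, including solutions that equal $W_0$ and $W_1$ at the ends. A partition of unity in $\lambda$ gives a global solution.

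It remains to join one maximum to one minimum, since the first case then connects these to any others. Put $p(u)=u^3/3-u$ and

$$f_\lambda(u,v)=\frac{u^5}{15}-\frac{u^3}3-\frac{\lambda u^2}2+v\,(p(u)-\lambda)+\frac{uv^2}2,\qquad -6\le\lambda\le6 .$$

The curve $v=0$, $\lambda=p(u)$, $|u|\le3$, consists of critical points. Along it,

$$\det\frac{\partial(f_u,f_v)}{\partial(v,\lambda)}=1,\qquad\det\operatorname{Hess}f=u^2-1,\qquad f_{vv}=u .$$

After rescaling $\lambda$, it is therefore a regular arc from a maximum to a minimum.

Take a chart $\xi=(u,v)$ centered at a point of $\Sigma_k$ with positive entries. For each monomial $\xi^m$ of degree at most five, Lemma 7 gives $W^m$ with $\overline{W^m}=\xi^m+O(|\xi|^6)$. As $h\to0$, the functions $h^{-|m|}\overline{W^m}(h\xi)$ converge to $\xi^m$ in $C^2$ on compact sets. Replace each monomial in $f_\lambda$ by $h^{-|m|}W^m$. For small $h$, the regular arc persists. ∎

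#### A.2.4 Changing the resonance

**Lemma 9 (Retuning).** *Let $\{c,d\}$ be admissible, let $k=(c,d,j)$ and $k'=(c,d,j+1)$, and let $\sigma$ be a sign. There are $W^\pm\in\mathcal H$ and a good point $A^*$ with $A_3^*=0$ such that:*

1. *At the resonance $k$, the point $A^*$ is a nondegenerate critical point of $\overline{W^+}$ with Hessian signs $(\sigma,+)$. At $k'$, it is one of $\overline{W^-}$ with signs $(\sigma,-)$.*
2. *For all small $\varepsilon,\varepsilon'>0$, a passage joins the resulting modes of $U^k+\varepsilon W^+$ and $U^{k'}+\varepsilon'W^-$. Its potentials are even in $q_3$. Its modes lie in the plane $q_3=0$ and are close to $\gamma_{A^*}$.*

*Proof.* Pick $A^*\in\Sigma_k$ with $A_1^*,A_2^*>0=A_3^*$. By Lemma 7, choose $W$ so that $A^*$ is a nondegenerate critical point, of sign $\sigma$, of the restriction of $\overline W$ to the ellipse $A_3=0$. Symmetrizing $W$ in $q_3$ does not change this restriction. Then $A^*$ is critical on both $\Sigma_k$ and $\Sigma_{k'}$, with diagonal Hessian.

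Put $W^\pm=W\pm Cq_3^2/2$. This adds $\pm C\pi A_3^2/4$ to the average, so the first claim holds for large $C$.

Now consider

$$\tfrac12(c^2q_1^2+d^2q_2^2+\mu q_3^2)+\eta W, \tag{5}$$

where $(\mu,\eta)$ moves linearly from $(j^2+C\varepsilon,\varepsilon)$ to $((j+1)^2-C\varepsilon',\varepsilon')$. For small $\varepsilon,\varepsilon'$, we have $j^2+C\eta\le\mu\le(j+1)^2-C\eta$ throughout.

In the invariant plane $q_3=0$, Lemma 6 gives a nondegenerate mode $\gamma$ with $\tau=\pi+O(\eta)$. It is independent of $\mu$ and $C$. The derivative of the full brake map is block diagonal. Its transverse block is singular exactly when

$$\ddot z+\big(\mu+\eta\,\partial_3^2W(\gamma(t))\big)z=0,\qquad\dot z(0)=\dot z(\tau)=0$$

has a nonzero solution. For $C$ large and all small $\eta$, the coefficient lies strictly between the consecutive Neumann eigenvalues $(j\pi/\tau)^2$ and $((j+1)\pi/\tau)^2$. By eigenvalue comparison, there is no such solution.

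All these modes are thus nondegenerate. By local uniqueness, the end modes are those of Lemma 6. ∎

#### A.2.5 A route through the resonances

**Lemma 10 (Diagrams).** *Every knot type is obtained by choosing over- and undercrossings on a curve $(\cos ct,\cos dt)$, $0\le t\le\pi$, with $\{c,d\}$ admissible, and closing the curve outside its bounding square.*

*Proof.* Koseleff and Pecker [9] prove that every knot has a diagram on a Chebyshev curve $(T_a,T_b)$ with $a,b$ coprime. Since $T_a(\cos t)=\cos at$, this is the statement with "coprime" in place of "admissible". We show that a knot carried by $\{a,b\}$ is also carried by $\{a,a+b\}$.

In scaled arccosine coordinates, the curve is a billiard path of slope $\pm1$ in $[0,b]\times[0,a]$. It consists of all unit diagonals whose endpoints have even coordinate sum. Widen the rectangle to $[0,a+b]\times[0,a]$, keeping the old crossing choices.

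The strip between the abscissas $b-\frac12$ and $a+b-\frac12$ is a braid on $a$ strands. It reverses their order and has $a(a-1)/2$ crossings, so each pair of strands crosses once. Giving all these crossings the same braid sign produces a half twist. The part to its right has no crossings and is the mirror image of the old right end. Turning this part over removes the half twist and restores the old diagram.

By symmetry, we may add either member of the pair to the other. For $a\le b$, we thus reach $\{b,a+b\}$ and $\{a+b,a+2b\}$. At least one of these is admissible. ∎

We next choose a sequence of triples $k^0=(1,2,3),k^1,k^2,\dots$ with the following properties:

- In each triple, the largest entry is at most three times the smallest.
- Each step changes one entry by $\pm1$, and the two fixed entries form an admissible pair.
- Every admissible pair is the fixed pair of infinitely many steps.

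Such a sequence exists. While $c<d$ are fixed, the third entry can run through all integers in $[d/3,3c]$. It can take the value $c+1$, which links $\{c,d\}$ to $\{c,c+1\}$. Since $c+2\le3c$, the pair $\{c,c+1\}$ is linked to $\{c+1,c+2\}$. All steps are reversible.

By Lemma 10, we can assign to each knot type its own step, whose fixed pair carries that knot.

**Leaving the linear mode.** At $k^0$, take $W_\lambda=q_2^2+q_3^2-\lambda q_2|q|$. For $\lambda=0$, the point $(1,0,0)$ is a nondegenerate minimum of $\overline{W_0}=\frac\pi2(A_2^2+A_3^2)$. Since $\int_0^\pi|\cos t|\cos2t\,dt=\frac23$, this minimum continues with $A_2=2\lambda/(3\pi)+o(\lambda)$. By symmetry, $A_3=0$. Each $\gamma_A$ on this arc is a mode because $A_1\neq0$. For small $\lambda>0$, we have reached a good nondegenerate critical point.

**Following the route.** Suppose that we have a good nondegenerate critical point at $k^i$. Lemma 9, with the coordinates permuted and possibly run backwards, provides the departure data for the step to $k^{i+1}$. Choose $\sigma$ so that the departure point is a saddle exactly when the present point is. Join the two by Lemma 8. Lemma 9 then delivers a good nondegenerate critical point at $k^{i+1}$.

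Having fixed all these data, choose one $\varepsilon_i>0$ for each $k^i$. It must satisfy finitely many smallness conditions:

- Lemma 6 applies at $k^i$, and Lemma 9 applies to the adjacent steps.
- The planar modes of those steps have the same diagrams as their limiting cosine curves.
- For each potential involved, the supremum of its Hessian eigenvalues is less than $\kappa$ times their positive infimum.

The last condition can be met because the quadratic parts, including those in (5), have ratio at most $9<\kappa$.

Concatenation gives a smooth family $U_\lambda$, $\lambda\ge0$, with one passage over each interval $[i,i+1]$. The family is constant near each integer. Multiply it by a smooth positive function of $\lambda$, also constant near the integers, so that $I<\operatorname{Hess}U_\lambda<\kappa I$. This only rescales time.

The potential $U_0$ is quadratic, with frequencies proportional to $1$, $\sqrt{4+2\varepsilon_0}$ and $\sqrt{9+2\varepsilon_0}$. These are non-resonant, and the initial mode is the slowest one. Only the passage over $[0,1]$ contains modes that meet the origin. Put $U_\lambda=U_0$ for $\lambda<0$.

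#### A.2.6 From the path to a single potential

Choose small numbers $\delta_i\in(0,1]$, and put $r_0=1$ and $r_{i+1}=r_i\exp(1/\delta_i)$. Let $\ell(r)=i+\delta_i\log(r/r_i)$ on $[r_i,r_{i+1}]$, using the formula for $i=0$ also on $(0,1]$. Define

$$V_*(q)=U_{\ell(|q|)}(q).$$

This function is quadratic near the origin. It is smooth, because $U_\lambda$ is constant near the integers.

Let $U^{(i)}_\lambda$ be the family over $[i,i+1]$, extended constantly on both sides. Normalize the modes of its passage by $|q(0)|=1$. Choose a compact spherical shell $S_i$ containing them in its interior, except that $S_0$ is a ball.

Let $r\in[r_i,r_{i+1}]$ and $\lambda=\ell(r)$. If $\delta_i$ and its neighbors are small enough, then

$$r^{-2}V_*(rq)=U^{(i)}_{\lambda+\delta_i\log|q|}(q)\qquad\text{for }q\in S_i. \tag{6}$$

As $\delta_i\to0$, the forces of (6) converge to those of $U^{(i)}_\lambda$ in the sense of Sec. A.2.1. The Hessians converge uniformly. So, for small $\delta_i$, the regular arc persists and the strict Hessian bounds hold.

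For small $\delta_i$, the right side of (6) also equals $U_i$ on $S_i$ when $\lambda=i$, and $U_{i+1}$ when $\lambda=i+1$. Consecutive arcs therefore match exactly. We further require $rS_i\subset\{\ell(|q|)>i-1\}$ for $i\ge1$ and $r\in[r_i,r_{i+1}]$. Each $\delta_i$ is subject to finitely many upper bounds, so all requirements can be met.

Add the linear modes with $|q(0)|\le1$. We obtain an injective smooth curve

$$\Gamma:\ s\in(0,\infty)\mapsto(x(s),\tau(s))$$

of regular zeros of the brake map of $V_*$, all of which are modes. They shrink to the equilibrium as $s\to0$, and they leave every compact set entirely as $s\to\infty$.

#### A.2.7 Persistence and knots

The curve $\Gamma$ persists on a Whitney neighborhood $\mathcal U$ of $V_*$. Indeed, its $i$-th arc persists under $C^2$-small changes of the potential on the compact set $\bigcup_{r_i\le r\le r_{i+1}}rS_i$. These sets form a locally finite family. Consecutive arcs still match, since their common end is a nondegenerate zero on the sphere $|x|=r_i$.

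For the initial piece, let $\bar q$ be the perturbed equilibrium and consider $r^{-1}b(\bar q+r\theta,\tau)$ with $|\theta|=1$. Uniformly for $r$ from $0$ to slightly beyond $1$, this map is $C^1$-close in $(\theta,\tau)$ to the brake map of $U_0$. By non-resonance, the latter has a nondegenerate zero at the slowest mode. So there is a unique nearby zero for each $r$. As $r\to0$, it tends to the slowest linear mode of the perturbed system.

Shrink $\mathcal U$ so that property 1 holds on it.

Now fix a knot type. At an end of its assigned step, $\Gamma$ contains a planar mode $\gamma$ whose diagram carries the knot. Label the coordinates so that its plane is $q_3=0$. The potential $V_*$ is even in $q_3$ near $\gamma$, and $\gamma$ is nondegenerate for fixed $|q(0)|$. Hence the operator

$$Lz=\ddot z+\partial_3^2V_*(\gamma(t))\,z$$

is invertible under Neumann conditions on $[0,\tau]$.

Choose a smooth function $z$ that vanishes near $0$ and $\tau$. At the two times of each double point, give it the values $+1$ and $-1$ according to the desired crossing. Near these times, let it solve $Lz=0$. Then $Lz$ is supported on embedded pieces of $\gamma$, away from the double points and the ends. So $-Lz=f(\gamma(t))$ for a smooth function $f(q_1,q_2)$ supported near these pieces.

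Add $\eta\,q_3f(q_1,q_2)\chi(q_3)$ to $V_*$, where $\chi$ is a narrow cutoff equal to one near zero. The mode continues smoothly in $\eta$ at fixed $|q(0)|$. The derivative of its third coordinate at $\eta=0$ solves the Neumann problem with right side $-f(\gamma)$, and so equals $z$. Thus $q_3=\eta z+O(\eta^2)$, while the planar projection keeps its diagram.

For small $\eta>0$, this mode is simple and has the chosen crossings. It can be closed near the convex curve $\{V_*=E,\ q_3=0\}$, which surrounds the diagram. It therefore has the required knot type.

Different knot types use disjoint shells, and these shells tend to infinity. Choose each $\eta$ so small that the potential with all these additions lies in $\mathcal U$. By local uniqueness, the knotted modes lie on its curve $\Gamma$. Each keeps its knot type under $C^2$-small changes in its own shell. Together these conditions define a nonempty Whitney-open set $\mathcal V\subset\mathcal U$ with properties 1 and 2.

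Along $\Gamma$, the knot type can change only at a self-intersecting mode. This proves property 3.

#### A.2.8 Manifold property

Let $V\in\mathcal V$ be analytic, and let $\Psi^t$ be its flow. Consider

$$\Phi(s,t)=\Psi^t(x(s),0),\qquad t\in\mathbb R/2\tau(s)\mathbb Z .$$

We have $x'(s)\ne0$. Otherwise, differentiating $b=0$ and using $\partial_\tau b=-\nabla V(q(\tau))\ne0$ would give $\tau'(s)=0$ as well. So the vectors $(x',0)$ and $(0,-\nabla V(x))$ are independent. The flow preserves their independence, and $\Phi$ is an immersion.

Let $Z$ be the set of zeros of $b$ with $x\ne\bar q$ and $\tau>0$. The curve $\Gamma$ is open in $Z$ by regularity. It is closed in $Z$, because $x(s)$ tends to $\bar q$ and to infinity at its two ends. Hence $\Gamma$ is a component of $Z$.

The map $\iota(x,\tau)=(q(\tau),\tau)$ is a continuous involution of $Z$ that preserves energy. If two values of $s$ gave the same orbit, then $\iota(\Gamma)$ would meet $\Gamma$ and hence equal it. Since $\iota$ preserves energy, it would induce an increasing involution of $(0,\infty)$, which must be the identity. This is impossible, because the two brake points of a mode differ. So $\Phi$ is injective.

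For small $s$, the local uniqueness in Sec. A.2.7 identifies the modes with those of the local LSM. As $s\to\infty$, their energy tends to infinity. Adding the equilibrium to the image of $\Phi$ therefore gives a properly embedded plane. This proves property 4 and completes the proof of Theorem 3. ∎

### A.3 Other dimensions and inertia tensors

*Proof of Corollary 4.* Take an analytic $V\in\mathcal V$ and translate its minimum to the origin.

For the first claim, add $\frac12\sum_{i>3}\omega_i^2q_i^2$, with $\omega_i^2\in(1,\kappa)$ chosen to avoid resonances. The original three degrees of freedom form an invariant subsystem, which contains the required weak Eigenmanifold.

For the second claim, choose an analytic chart centered at $\bar q$ with $M(0)=I$. Fix a bounded initial part of $\Gamma$ that contains the given knot types. Fix also a ball whose interior contains the sets $\{V\le E\}$ for all energies on this part.

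Use the potential $r^2V(q/r)$ on $r$ times this ball. After rescaling, the system has inertia $M(rq)$ and potential $V$. As $r\to0$, it converges smoothly on the ball to the system with $M=I$, and its equilibrium stays at the origin.

The persistence argument of Sec. A.2.7 uses only $C^1$-closeness of the vector fields on compact sets. It therefore applies to the chosen part of $\Gamma$. For small $r$, the knot types, the non-resonance and the strict bounds on the covariant Hessian persist. This part of $\Gamma$ also stays disjoint from its image under $\iota$. Near the equilibrium the two curves leave in opposite directions, and elsewhere disjointness follows from compactness. As in Sec. A.2.8, its modes and the equilibrium form an embedded disc. ∎
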